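# Exact rates for the penalized estimation of safe shortest paths among many noisy obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the shortest planar path from $A$ to $B$ that is the graph of a function and stays at distance at least $r$ from $L$ points. Each point is observed $n$ times with Gaussian errors of known covariance. The penalized spline estimator of Dias, Garcia and Zambom is known to be consistent for the minimizer of a fixed surrogate problem. With a growing spline space and explicit tuning parameters, we bound its distance to the true shortest path in finite samples. The bound holds on regular fields, where the best route has bounded slope, has room between the obstacles, and is not tied with another route. When $L\to\infty$ and $\log L=o(n)$, we determine, with exact constants for isotropic errors, the smallest cross-track error and excess length that a collision-free planner can guarantee on these fields. The two thresholds change form at $L=n^{1/4}$ and $L=n^{1/2}$, respectively. Both are attained when the confidence level of each obstacle is chosen from its local halfspace depth.

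**Key words:** B-splines, confidence ellipses, halfspace depth, minimax constant, path planning, taut string.

## 1 Introduction

A vehicle that locates obstacles with noisy sensors must leave a margin around them. A small margin risks a collision, and a large one lengthens the trip. Since a sensor may represent a few physical objects by a very large number of points, it matters how the necessary margin depends on the number $L$ of points as well as on the number $n$ of readings.

Dias, Garcia and Zambom [11] surround each point by a confidence ellipse and minimize a penalized length over cubic splines. Their Theorem 3.2 gives almost sure convergence to the minimizer of the noiseless penalized criterion, with the field, the spline space and the tuning parameters fixed. Consistency was later extended to Markovian readings [12] and to moving obstacles [19].

Unequal confidence levels appear in risk allocation [16] and in the safety certificates of [2], which add up one error probability per obstacle. Margins for general estimated constraints are calibrated in [15, 18], and convex supports are estimated from noisy samples in [7]. To our knowledge, this literature does not determine the best accuracy that a safe path can have.

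We determine it for regular fields, as defined in Section 2, and Gaussian errors with known covariances at most $\sigma^2I$. There are three results.

(i) With suitable tuning, the estimator of [11] satisfies a finite-sample bound relative to the true shortest path, with constants independent of $L$. Its safety depends on only $O(\min(L,n^{1/4}))$ of the ellipses (Theorem 3.1).

(ii) Suppose that $L\to\infty$ and $\log L=o(n)$. With levels chosen by depth, the estimator is safe with probability tending to one. Its cross-track error is at most $(1+o(1))a_n$ and its excess length is at most $(T+o(1))\beta_n$, where $T$ is the total turning of the shortest path (Theorem 4.1). The thresholds are given in the table below.

(iii) For covariances $\sigma^2I$, and a class of regular fields large enough to contain the examples of Section 5, no planner improves either constant (Theorem 5.1).

| Range | $\sqrt n\,a_n/\sigma$ | $\sqrt n\,\beta_n/\sigma$ |
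|---|---|---|
| $L\le n^{1/4}$ | $2\sqrt{2\log L}$ | $2\sqrt{\log L}$ |
| $n^{1/4}\le L\le n^{1/2}$ | $\sqrt{2\log L}+\sqrt{\frac12\log n}$ | $2\sqrt{\log L}$ |
| $L\ge n^{1/2}$ | $\sqrt{2\log L}+\sqrt{\frac12\log n}$ | $\sqrt{2\log L-\frac12\log n}+\sqrt{\frac12\log n}$ |

Several tools are borrowed. The concavity structure of taut strings is classical; see [10] for its use in statistics. Lemma 3.1 adapts Dudley's nearest-point construction [13], in the spirit of coresets [1]. Lemma 4.1 is a planar relative of economic cap coverings [4], and halfspace depth is due to Tukey [17]. The lower bounds use likelihood ratio arguments from sparse detection [14] and variable selection [8, 9], where thresholds that are sums of two square roots are familiar.

Section 2 treats deterministic perturbations. Sections 3 and 4 treat common and depth-dependent confidence levels. Section 5 contains the lower bounds.

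## 2 The deterministic problem

Let $A=(0,0)$ and $B=(b,0)$, with $b>2r$. A *path* is a Lipschitz function $f:[0,b]\to\mathbb R$ with $f(0)=f(b)=0$. Its length is $Q(f)=\int_0^b\sqrt{1+f'^2}$, its upward unit normal is $\nu_f$, and $d(f,E)$ is the distance from its graph to a set $E$. Open and closed discs are written $B(z,t)$ and $\bar B(z,t)$.

A *field* is a list $N=(\xi_1,\dots,\xi_L)$ of centres $\xi_\ell=(w_\ell,v_\ell)$. Centres may coincide. A path is *safe* if $d(f,N)\ge r$. Its *sides* are the signs of $f(w_\ell)-v_\ell$.

Fix $0<\kappa<r/2$. A field is *$\kappa$-regular* if its centres lie in $[r+\kappa,b-r-\kappa]\times[-1/\kappa,1/\kappa]$ and it has a shortest safe path $f_N$, with sides $s_\ell$, such that:

1. **(R1)** $|f_N'|\le1/\kappa$.
2. **(R2)** $|\xi_k-\xi_\ell|\ge2r+\kappa$ whenever $s_k\ne s_\ell$.
3. **(R3)** Every path with $d(f,N)\ge r-\kappa$ and $Q(f)\le Q(f_N)+\kappa$ has sides $s_\ell$.

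Denote the class of these fields by $\mathcal N_\kappa(L)$. It allows any number of contacts with obstacles, including grazing contacts.

Consider a fixed field whose closed discs lie in the strip $0<x<b$. It is regular for some $\kappa$ if its shortest safe $x$-monotone curve is unique, is a Lipschitz graph, and does not pass between two touching discs. Indeed, paths violating (R3) for $\kappa\to0$ would, by the Arzelà–Ascoli theorem, accumulate at a second shortest curve.

Define the *cross-track error* and the *total turning* by

$$D_N(f)=\sup_x\frac{|f(x)-f_N(x)|}{\sqrt{1+f_N'(x)^2}},\qquad T(N)=\int_0^b|(\arctan f_N')'| .$$

Lemma 2.2 shows that $f_N'$ is Lipschitz, so both are well defined. The denominator in $D_N$ converts vertical error into perpendicular error. By (R1), $D_N$ is equivalent to the uniform distance from $f_N$.

Unless stated otherwise, the positive constants $c,C,c_0,c_1,\varepsilon_0,n_0$ depend only on $b,r,\kappa,\sigma$. In particular, they do not depend on $L$.

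Fix $N\in\mathcal N_\kappa(L)$ and $0\le\varepsilon\le\varepsilon_0$, with $\varepsilon_0$ small. Let $E_\ell\subset\bar B(\xi_\ell,\varepsilon)$ be nonempty compact convex sets, and put $O_\ell=E_\ell+B(0,r)$. Then

$$B(\xi_\ell,r-\varepsilon)\subset O_\ell\subset B(\xi_\ell,r+\varepsilon).\tag{2.1}$$

A path is *admissible* if it avoids every $O_\ell$ and has sides $s_\ell$. By connectedness, it passes above all of $O_\ell$ when $s_\ell=+$, and below all of it otherwise. We call $x$ a *contact* of $f$, of sign $s_\ell$, if $(x,f(x))\in\bar O_\ell$.

Put

$$I_\pm=\{x:\ |(x,f_N(x))-\xi_\ell|\le r+\kappa/4\text{ for some }\ell\text{ with }s_\ell=\pm\}.$$

By regularity, the sets $I_+$, $I_-$ and $\{0,b\}$ are at mutual distances at least $3c_0$, for some $c_0>0$. Choose a smooth $\chi:[0,b]\to[-1,1]$ with $\chi=\pm1$ on $I_\pm$, $\chi(0)=\chi(b)=0$ and $|\chi'|+|\chi''|\le C$. Write $\Lambda=1+1/\kappa$.

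**Lemma 2.1** *Let $f$ be admissible and $\Lambda$-Lipschitz, with $\|f-f_N\|_\infty\le\kappa/8$. If $0<t\le c$ and a path $f_1$ satisfies $\|f_1-f-t\chi\|_\infty\le t/2$, then $f_1$ is admissible and $d(f_1,E_\ell)\ge r+ct$ for all $\ell$.*

**Proof.** By symmetry, take $s_\ell=+$. If $x\notin I_+$, the distance from $(x,f_1(x))$ to $O_\ell$ is at least $\kappa/8-3t/2-\varepsilon\ge ct$. If $x\in I_+$, then $f_1(x)\ge f(x)+t/2$. Since $O_\ell$ lies below $f$, the distance is then at least $t/(2\sqrt{1+\Lambda^2})$. The sides do not change, because $|f(w_\ell)-v_\ell|\ge r-\varepsilon>3t/2$. $\square$

**Lemma 2.2** *There is an admissible $\Lambda$-Lipschitz path $g$, equal to $f_N$ when $\varepsilon=0$, with the following properties.*

*(a) The derivative $g'$ is Lipschitz, with $|g''|\le C$. Contacts of sign $\pm$ lie in $I_\pm$. The path is concave on intervals without negative contacts and convex on intervals without positive contacts. At a contact with $O_\ell$, we have $(x,g(x))=p+rs_\ell\nu_g(x)$ for some $p\in E_\ell$.*

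*(b) $D_N(g)\le\varepsilon+C\varepsilon^2$ and $Q(g)\le Q(f_N)+C\varepsilon$.*

*(c) If $f$ is admissible, then $e=Q(f)-Q(g)\ge0$ and $\|f-g\|_\infty\le C(e+\sqrt e)$.*

**Proof.** *Existence.* Apply Lemma 2.1 to the unperturbed discs. Together with (2.1), it shows that $f_N+C\varepsilon\chi$ is admissible. This path is $\Lambda$-Lipschitz for small $\varepsilon_0$. By compactness and lower semicontinuity, $Q$ has a minimizer $g$ among admissible $\Lambda$-Lipschitz paths, and $Q(g)\le Q(f_N)+C\varepsilon$. For $\varepsilon=0$ we take $g=f_N$.

Near a point that is not a negative contact, we may replace $g$ on any short interval by the maximum of $g$ and its chord. This preserves both constraints, and shortens the path unless $g$ already lies above the chord. Hence $g$ is locally concave there. Convexity follows in the same way.

*Regularity.* Suppose for now that $\|g-f_N\|_\infty\le\kappa/8$, as is true when $\varepsilon=0$. Contacts of sign $\pm$ then lie in $I_\pm$.

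Let $x_0$ be a positive contact. The graph lies above a disc $B(p,r)$, with $p\in E_\ell$, and touches it at $x_0$. Since $g$ is $\Lambda$-Lipschitz, the contact is on the upper semicircle, at a point where the slope is at most $\Lambda$ in absolute value. The semicircle therefore has bounded second derivative within distance $c$ of $x_0$. As $g$ is concave there, it is differentiable at $x_0$, has the same normal as the circle, and satisfies

$$-C(x-x_0)^2\le g(x)-g(x_0)-g'(x_0)(x-x_0)\le0\qquad(|x-x_0|\le c).$$

By concavity, its one-sided derivatives at $x$ differ from $g'(x_0)$ by at most $C|x-x_0|$ when $|x-x_0|\le c/2$. Negative contacts are symmetric, and $g$ is affine between contacts. This proves (a) under the provisional assumption.

In particular, (a) holds for $f_N$. There are finitely many tangent segments joining two distinct circles, or a circle and an endpoint. Thus $f_N$ is a $C^1$ concatenation of finitely many segments and arcs of radius $r$.

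*Comparison.* Let $\varepsilon>0$, and extend $f_N$ to $\mathbb R$ along its end tangents. The curve

$$x\mapsto(x,f_N(x))+\varepsilon\nu_{f_N}(x)$$

has derivative equal to $(1,f_N')$ multiplied by $1$ or by $1\pm\varepsilon/r$. It is therefore the graph of a $C^1$ function $F$, and Taylor's formula gives

$$F-f_N=\varepsilon\sqrt{1+f_N'^2}+O(\varepsilon^2).\tag{2.2}$$

Every point above $f_N$ at distance exactly $\varepsilon$ from its graph lies on this curve. Moving up a vertical line, we see that points above $F$ are at distance greater than $\varepsilon$. By (2.1), $g$ has no positive contact where $g>F$.

The strictly convex pieces of $F$ lie on circles $\partial B(\xi_\ell,r-\varepsilon)$ with $s_\ell=-$, so (2.1) gives $g\le F$ on those pieces. On a maximal interval where $g>F$, it follows that $g$ is convex and $F$ is concave. This is impossible, since $g-F$ vanishes at the ends of the interval. Hence $g\le F$.

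The symmetric argument and (2.2) prove (b). They also verify the provisional assumption, so (a) holds.

*Growth.* Put $\varphi=\arctan g'$. An admissible $f$ satisfies $f\ge g$ at positive contacts and $f\le g$ at negative ones. By (a),

$$\int\sin\varphi\,(f-g)'=-\int(f-g)\cos\varphi\;\varphi'\ge0 .$$

For $|q|\le\Lambda$, the function $\sqrt{1+p^2}$ exceeds its tangent at $q$ by at least $c\min(|p-q|,|p-q|^2)$. Thus $e\ge c\int\min(|f'-g'|,|f'-g'|^2)$, and the Cauchy–Schwarz inequality gives (c). $\square$

Set $c_1=c_0/2$. We say that $\ell$ is *exposed* in the unit direction $u$ if

$$\max_{p\in E_\ell}u\cdot p\ge\max_{p\in E_k}u\cdot p\qquad\text{whenever }|\xi_k-\xi_\ell|\le c_1 .$$

**Lemma 2.3** *(a) Let $z=(x,g(x))$ and $u=s_\ell\nu_g(x)$, and suppose that $|z-\xi_\ell-ru|\le\varepsilon$. Then $u\cdot p+r\le u\cdot z$ for every $p\in E_k$ with $|\xi_k-\xi_\ell|\le c_1$.*

*(b) Let $t\ge0$, and let $U$ be a Borel set of directions with arc measure $|U|$. Suppose that $E_\ell\subset\bar B(\xi_\ell,t)$ whenever $\ell$ is exposed in a direction outside $U$. Then*

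$$Q(g)-Q(f_N)\le T(N)\,t+C\varepsilon(|U|+\sqrt\varepsilon).$$

*Moreover, $T(N)\le C$.*

**Proof.** (a) Take $s_\ell=+$. Then $s_k=+$ by (R2), and $x\in I_+$ by Lemma 2.2(b). The point $p+ru\in\bar O_k$ lies on or below $g$, within distance $c_1+2\varepsilon\le c_0$ of $z$. Since $g$ is concave on $[x-c_0,x+c_0]$, this point lies on or below the tangent at $z$.

(b) We may assume $t\le\varepsilon$. With $\varphi=\arctan g'$, convexity of $Q$ gives

$$Q(g)-Q(f_N)\le\int\sin\varphi\,(g-f_N)'=\int\chi\,(g-f_N)\cos\varphi\,|\varphi'| .\tag{2.3}$$

Only contacts contribute to the last integral. At a contact with $O_\ell$, write $(x,g(x))=p+ru(x)$ as in Lemma 2.2(a). By part (a), $\ell$ is exposed in direction $u(x)$.

The circle $\partial B(\xi_\ell,r)$ has slope $g'(x)$ at $\xi_\ell+ru(x)$, which is within $\varepsilon$ of the contact point. Comparing $f_N$ with this circle, and the circle with its tangent, yields

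$$s_\ell\,(g(x)-f_N(x))\cos\varphi(x)\le u(x)\cdot(p-\xi_\ell)+C\varepsilon^2 .$$

The right side is at most $t+C\varepsilon^2$ if $u(x)\notin U$, and at most $\varepsilon+C\varepsilon^2$ in all cases.

On every interval of length $c_0$, the contacts have one sign and $\varphi$ is monotone. Hence $\int_{\{u(x)\in U\}}|\varphi'|\le C|U|$.

Finally, $\int|\varphi'|=-\int\chi\varphi'=\int\chi'\varphi$, and likewise $T(N)=\int\chi'\arctan f_N'\le C$. Since

$$\int(g'-f_N')^2=-\int(g-f_N)(g''-f_N'')\le C\varepsilon,$$

we obtain $\int|\varphi'|\le T(N)+C\sqrt\varepsilon$. Substitution in (2.3) finishes the proof. $\square$

### 2.1 Choice of the tuning parameters

Let $\mathcal H_K$ consist of the paths spanned by $K\ge\max(4,\sqrt n)$ cubic B-splines with equally spaced interior knots. Given nonempty compact convex sets $G_\ell$ with union $\Gamma$, the criterion of [11] is

$$Q(f)+\psi\,\Phi\big(Z_\alpha+\sqrt H\,(r-d(f,\Gamma))\big),\qquad f\in\mathcal H_K,\tag{2.4}$$

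where $\Phi$ is the standard normal distribution function. We take

$$\psi=n,\qquad H=n^3,\qquad Z_\alpha=\eta\sqrt H,\qquad\eta=n^{-1/2}(1+\log L)^{1/4}.\tag{2.5}$$

The penalty thus switches on at distance $r+\eta$. The criterion is continuous and coercive, so it has a global minimizer. All estimators below are measurable choices of such a minimizer.

**Lemma 2.4** *Let $n\ge n_0$ and $E_\ell=G_\ell+\bar B(0,\eta)\subset\bar B(\xi_\ell,\varepsilon)$, with $\varepsilon\le\varepsilon_0$. Every minimizer $\hat f$ of (2.4) is admissible, and*

$$d(\hat f,\Gamma)>r+\eta,\qquad Q(\hat f)\le Q(g)+C/n,\qquad\|\hat f-g\|_\infty\le C/\sqrt n .$$

**Proof.** Let $V$ be Schoenberg's operator, whose B-spline coefficients are the values of a function at the knot averages [6]. It preserves endpoint values and satisfies $\|Vf-f\|_\infty\le CK^{-2}\|f''\|_\infty$.

The derivative $(Vf)'$ is a combination of quadratic B-splines whose coefficients are the difference quotients of $f$ at consecutive knot averages. These B-splines sum to one, and their integrals are the spacings of the knot averages. Jensen's inequality therefore gives $Q(Vf)\le Q(f)$.

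Take $f_1=V(g+t\chi)$ with $t=C_1/n$, for a large constant $C_1$. Lemma 2.1 gives $d(f_1,\Gamma)\ge r+\eta+1/n$. The criterion at $f_1$ is thus at most

$$Q(g)+Ct+n\Phi(-\sqrt n)\le Q(g)+C/n .$$

A spline with $d(f,\Gamma)\le r+\eta$ pays a penalty of at least $n/2$, so it is not a minimizer. This proves the first two inequalities.

Consequently $\hat f$ avoids every $O_\ell$, $d(\hat f,N)\ge r-\kappa$, and $Q(\hat f)\le Q(f_N)+\kappa$. By (R3) it is admissible, and Lemma 2.2(c) gives the last inequality. $\square$

## 3 The stochastic problem. A common confidence level

Each $\xi_\ell$ is read $n$ times. All readings are independent, with laws $N_2(\xi_\ell,\Sigma_\ell)$, where the $\Sigma_\ell$ are known and $0\prec\Sigma_\ell\preceq\sigma^2I$. Let $\bar X_\ell$ be the sample mean. Since $\mathbb P(\chi_2^2>x)=e^{-x/2}$, the ellipse

$$G_\ell=\{z:\ n(\bar X_\ell-z)^t\Sigma_\ell^{-1}(\bar X_\ell-z)\le2\log(1/\gamma)\}\tag{3.1}$$

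misses $\xi_\ell$ with probability $\gamma\in(0,1)$. For the same reason,

$$\mathbb P\big(|\bar X_\ell-\xi_\ell|>\sigma\sqrt{2\log(y)/n}\big)\le1/y,\qquad y\ge1 .\tag{3.2}$$

Let $\hat f_n$ minimize (2.4)–(2.5) with these ellipses. The next lemma shows that only a few of them need to cover their centres.

**Lemma 3.1** *For $N\in\mathcal N_\kappa(L)$ there is a set $W$ of at most $C(1+\eta^{-1/2})$ indices such that*

$$\bigcup_{\ell\le L}B(\xi_\ell,r)\subset\bigcup_{k\in W}B(\xi_k,r+\eta).$$

**Proof.** Split the centres into at most $C$ groups, each contained in a disc $\bar B(o,r/8)$, and treat each group separately. On $\partial B(o,3r/8)$ choose a $\delta$-net with $O(1+r/\delta)$ points, where $\delta^2=3r\eta/8$. For each net point, select a nearest centre of the group.

Let $z$ be at distance less than $r$ from the group, and let $\xi$ be its nearest centre. If $|z-\xi|\le3r/4$, every selected centre is within $r$ of $z$.

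Otherwise the segment from $\xi$ to $z$ meets the circle at $z'=\xi+t(z-\xi)$, with $1/4\le t\le2/3$. Let $\xi'$ be the centre selected for a net point within $\delta$ of $z'$, and put $a=|\xi'-\xi|$. The affine function $q(y)=|y-\xi'|^2-|y-\xi|^2$ has gradient of norm $2a$ and is nonpositive at that net point. Hence

$$(1-t)a^2+t\,q(z)=q(z')\le2a\delta .$$

It follows that $q(z)\le\delta^2/(t(1-t))\le2r\eta$, so $|z-\xi'|<r+\eta$. $\square$

**Theorem 3.1** *Let $N\in\mathcal N_\kappa(L)$ and $n\ge n_0$, and put*

$$\varepsilon_n=\max_\ell|\bar X_\ell-\xi_\ell|+\sigma\sqrt{2\log(1/\gamma)/n}+\eta .$$

*On the event $\{\varepsilon_n\le\varepsilon_0\}$,*

$$D_N(\hat f_n)\le\varepsilon_n+C(\varepsilon_n^2+n^{-1/2}),\qquad Q(\hat f_n)-Q(f_N)\le T(N)\varepsilon_n+C\varepsilon_n^{3/2}.$$

*Moreover,*

$$\mathbb P(\varepsilon_n\le\varepsilon_0\text{ and }\hat f_n\text{ is not safe})\le C\gamma\min(L,n^{1/4}).$$

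**Proof.** We have $G_\ell+\bar B(0,\eta)\subset\bar B(\xi_\ell,\varepsilon_n)$. The first two bounds follow from Lemmas 2.2(b) and 2.4, and from Lemma 2.3(b) with $t=\varepsilon_n$ and $U=\emptyset$.

On the same event, $d(\hat f_n,\Gamma)>r+\eta$. By Lemma 3.1, the path is safe whenever $\xi_k\in G_k$ for all $k\in W$. The set $W$ is not random, and $|W|\le C\min(L,n^{1/4})$. A union bound completes the proof. $\square$

**Corollary 3.1** *For a fixed regular field, and $\gamma=\gamma_n$ with $\log(1/\gamma_n)=o(n)$, almost surely*

$$D_N(\hat f_n)\le(1+o(1))\,\sigma\sqrt{2/n}\,\Big(\sqrt{\log\log n}+\sqrt{\log(1/\gamma_n)}\Big).$$

*If also $\sum\gamma_n<\infty$, then almost surely $\hat f_n$ is safe for all large $n$.*

**Proof.** Apply the law of the iterated logarithm and the Borel–Cantelli lemma to Theorem 3.1. $\square$

**Remark.** A rate also holds in the original setting of [11], for an arbitrary fixed field and fixed $K,\psi,\alpha,H$. The noisy and noiseless criteria differ uniformly by at most $\psi\sqrt H\varepsilon_n$. All their minimizers have length at most $b+\psi$, so the coefficient vectors lie in a fixed ball.

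On that ball the noiseless criterion is continuous and subanalytic, because $Q$ and $\Phi$ are analytic and the distance is semialgebraic. The Łojasiewicz inequality [5, Theorem 6.4] bounds the distance to the zero set of such a function by a constant times a positive power of its absolute value. Apply it to the criterion minus its minimum. The estimated coefficients are then within $C\varepsilon_n^q$ of the set of noiseless minimizers. Here $C$ and $q>0$ depend on the field and on the fixed parameters.

## 4 The stochastic problem. Levels chosen by depth

From now on $L=L_n\to\infty$ and $\lambda:=\log L=o(n)$. Put $M_1=\min(L,n^{1/4})$ and $M_2=\min(\sqrt L,n^{1/4})$, and define

$$a_n=\sigma\sqrt{\frac2n}\Big(\sqrt{\log L}+\sqrt{\log M_1}\Big),\qquad\beta_n=\sigma\sqrt{\frac2n}\Big(\sqrt{\log(L/M_2)}+\sqrt{\log M_2}\Big).$$

Both are of order $\sqrt{\lambda/n}$. By Theorem 3.1 and (3.2), the common choice $\gamma=1/(\lambda M_1)$ gives a safe path with cross-track error at most $(1+o(1))a_n$, with probability tending to one. To attain $\beta_n$ as well, we give smaller ellipses to obstacles that are shielded by many others.

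The estimator $\tilde f_n$ is defined as follows, for $n$ large.

1. Put $n_1=\lceil n/\lambda+\sqrt{n\lambda}\rceil$, $n_2=n-n_1$ and $\Delta=2\sigma\sqrt{\lambda/n_1}$. Let $Y_\ell$ be the mean of the first $n_1$ readings of $\xi_\ell$, and $X_\ell$ the mean of the others.
2. Partition the plane into squares of side $1/\lambda$. Indices whose $Y_\ell$ lie in the same square form a *cell*. For $\ell$ in a cell $S$, define its depth and its error probability by
$$m_\ell=\min_{|u|=1}\#\{k\in S:\ u\cdot Y_k\ge u\cdot Y_\ell-4\Delta\},\qquad\gamma_\ell=\lambda^{-3}\max(m_\ell/L,\ n^{-1/4}).$$
3. Form the ellipses (3.1) with $X_\ell,n_2,\gamma_\ell$ in place of $\bar X_\ell,n,\gamma$, and minimize (2.4)–(2.5).

The construction does not use $\kappa$. Its parameters satisfy

$$n_2\sim n,\qquad\Delta\to0,\qquad\eta=o(a_n),\qquad a_n=o(\Delta),\qquad\Delta/\eta\le C\lambda .\tag{4.1}$$

Two combinatorial lemmas are needed. The first controls safety and the second controls length.

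**Lemma 4.1** *Let $(\xi_k)_{k\in S}$ be a finite family of diameter at most one, let $h(u)=\max_{k\in S}u\cdot\xi_k$, and let $0<\eta'\le\Delta'$. There is a list of at most $C(1+\eta'^{-1/2})$ pairs $(k_j,u_j)$, with $k_j\in S$ and $|u_j|=1$, such that:*

*(a) for each unit vector $u$, some $j$ satisfies $u\cdot\xi_{k_j}\ge h(u)-\eta'$;*

*(b) $u_j\cdot\xi_{k_j}\ge h(u_j)-\eta'$ for every $j$;*

*(c) each $k\in S$ satisfies $u_j\cdot\xi_k\ge h(u_j)-\Delta'$ for at most $C\Delta'/\eta'$ values of $j$.*

**Proof.** Using four rotations, it suffices to treat the directions of the vectors $(y,1)$ with $|y|\le1$. Their norms lie in $[1,\sqrt2]$. Put $l_k(y)=(y,1)\cdot\xi_k$ and $l=\max_kl_k$. The sets

$$J_k=\{y\in[-1,1]:\ l_k(y)\ge l(y)-\eta'\}$$

are closed intervals covering $[-1,1]$.

Take a largest set $y_1<\dots<y_q$ with no two points in the same $J_k$. Among the intervals containing $y_i$, select one extending furthest to the left and one extending furthest to the right. Pair both indices with the direction of $(y_i,1)$. This gives (b). By maximality, every $y$ shares an interval with some $y_i$. The selected intervals therefore cover $[-1,1]$, which gives (a).

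Let $p_i$ be the slope of a line $l_k$ attaining the maximum at $y_i$. Its interval contains no other chosen point, so

$$l(y_{i\pm1})>l(y_i)+p_i(y_{i\pm1}-y_i)+\eta' .\tag{4.2}$$

Adding two such inequalities gives $(p_{i+1}-p_i)(y_{i+1}-y_i)>2\eta'$. The slopes range over an interval of length at most one. By the Cauchy–Schwarz inequality, $q-1\le\eta'^{-1/2}$.

For (c), let $p$ be the slope of $l_k$, and put $e_i=l(y_i)-l_k(y_i)\ge0$. By (4.2), $e_{i+1}>e_i+\eta'$ when $p_i\ge p$, and $e_{i-1}>e_i+\eta'$ when $p_i<p$. Since the $p_i$ increase, at most $2(1+\sqrt2\Delta'/\eta')$ of the $e_i$ are at most $\sqrt2\Delta'$. $\square$

For a cell $S$ and a unit vector $u$, define the *cap*

$$\mathcal C(S,u)=\{\ell\in S:\ u\cdot Y_\ell\ge\max_{k\in S}u\cdot Y_k-4\Delta\}.$$

**Lemma 4.2** *Every cap satisfies $\sum_{\ell\in\mathcal C(S,u)}1/m_\ell\le2(1+\lambda)$.*

**Proof.** Order the $q$ members of the cap by $u^\perp\cdot Y_\ell$. Let $v$ be a unit vector. If $k$ and $\ell$ belong to the cap and $(v\cdot u^\perp)\,u^\perp\cdot(Y_k-Y_\ell)\ge0$, then $v\cdot(Y_k-Y_\ell)\ge-4\Delta$.

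Thus each half-plane in the definition of $m_\ell$ contains $Y_\ell$ together with all its predecessors or all its successors. The $i$th member has depth at least $\min(i,q+1-i)$. Summing the reciprocals gives the bound. $\square$

We can now prove the main upper bound.

**Theorem 4.1** *Let $L\to\infty$ and $\log L=o(n)$. For every $\delta>0$,*

$$\inf_{N\in\mathcal N_\kappa(L)}\mathbb P_N\Big(\tilde f_n\text{ is safe},\ \ D_N(\tilde f_n)\le(1+\delta)a_n,\ \ Q(\tilde f_n)-Q(f_N)\le(T(N)+\delta)\beta_n\Big)\to1 .$$

*The convergence is uniform over the covariances $0\prec\Sigma_\ell\preceq\sigma^2I$.*

**Proof.** All estimates below are uniform in the field and the covariances. By (3.2), $\max_\ell|Y_\ell-\xi_\ell|\le\Delta$ with probability at least $1-1/L$. Condition on a first sample with this property.

The cells, caps and levels are now fixed. There are at most $C\lambda^2$ cells. For large $n$, the true centres of each cell have diameter at most $\min(c_1,1)$.

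*Cross-track error.* Put $E_\ell=G_\ell+\bar B(0,\eta)$. Since $1/\gamma_\ell\le\lambda^3M_1$, inequality (3.2) shows that, with probability at least $1-1/\lambda$, every $E_\ell$ is contained in $\bar B(\xi_\ell,\varepsilon)$, where

$$\varepsilon=\sigma\sqrt{2/n_2}\Big(\sqrt{\log(\lambda L)}+\sqrt{\log(\lambda^3M_1)}\Big)+\eta=(1+o(1))a_n\le\Delta .$$

We intersect all later events with this one. Lemmas 2.2 and 2.4 give a path $g$ with $\|\tilde f_n-g\|_\infty\le C/\sqrt n$, and show that $D_N(\tilde f_n)\le(1+o(1))a_n$.

*Safety.* Apply Lemma 4.1 to the true centres of each cell $S$, with $\eta'=\eta/2$ and $\Delta'=7\Delta$. Call the selected indices *witnesses*.

If $k\in S$ and $u_j\cdot Y_k\ge u_j\cdot Y_{k_j}-4\Delta$, then part (b) gives $u_j\cdot\xi_k\ge h(u_j)-7\Delta$. By part (c) and (4.1), $\sum_jm_{k_j}\le C\lambda|S|$. Each cell has at most $Cn^{1/4}$ witnesses. Summing over the cells,

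$$\sum_{k\text{ witness}}\gamma_k\le\lambda^{-3}(C\lambda+C\lambda^2)\to0 .$$

The witnesses do not depend on the second sample. Hence, with probability tending to one, $\xi_k\in G_k$ for all of them.

On this event we claim that $d(g,\xi_\ell)\ge r+\eta/2$ for every $\ell$. This is clear if the distance exceeds $r+\varepsilon$. Otherwise a nearest point of the graph is $z=\xi_\ell+\rho u$, where $|\rho-r|\le\varepsilon$ and $u$ is $s_\ell$ times the upward normal at $z$. Take a witness $k$ for $u$ in the cell of $\ell$, as in Lemma 4.1(a). By Lemma 2.3(a),

$$u\cdot z\ge r+\eta+u\cdot\xi_k\ge r+\eta/2+u\cdot\xi_\ell .$$

This proves the claim. Since $\sqrt n\,\eta\to\infty$, the path $\tilde f_n$ is safe for large $n$.

*Length.* If $\ell\in S$ is exposed in direction $u$, then $u\cdot\xi_\ell\ge u\cdot\xi_k-2\varepsilon$ for all $k\in S$. Hence $\ell\in\mathcal C(S,u)$.

Let $U$ be the set of directions $u$ for which some member $\ell$ of some cap $\mathcal C(S,u)$ satisfies

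$$|X_\ell-\xi_\ell|>\sigma\sqrt{2\log(\lambda^4m_\ell)/n_2}.$$

By (3.2) and Lemma 4.2, $\mathbb P(u\in U)\le C\lambda^2(1+\lambda)\lambda^{-4}\le C/\lambda$ for each $u$. Fubini's theorem and Markov's inequality give $|U|\le\lambda^{-1/2}$ with probability tending to one.

Suppose that $\ell$ is exposed in a direction outside $U$. Put $M=\min(L/m_\ell,n^{1/4})\in[1,M_1]$. Then $m_\ell\le L/M$ and $1/\gamma_\ell=\lambda^3M$. Every point of $E_\ell$ is therefore within

$$\sigma\sqrt{2/n_2}\Big(\sqrt{\log(\lambda^4L/M)}+\sqrt{\log(\lambda^3M)}\Big)+\eta$$

of $\xi_\ell$. The function $\sqrt{\log(L/M)}+\sqrt{\log M}$ increases up to $M=\sqrt L$ and then decreases, so its maximum on $[1,M_1]$ is at $M_2$. The displayed radius is thus at most $(1+o(1))\beta_n$.

Lemmas 2.3(b) and 2.4 now give $Q(\tilde f_n)-Q(f_N)\le T(N)\beta_n+o(\beta_n)$. $\square$

## 5 Least favourable examples

In this section $\Sigma_\ell=\sigma^2I$. A *planner* is any measurable, possibly randomized, rule that turns the readings into a path.

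For a path $f$, put $h_f(u)=\max_xu\cdot(x,f(x))$. Then

$$Q(f)\ge\int_0^\pi h_f(\cos\phi,\sin\phi)\,d\phi,\quad\text{with equality if }f\text{ is concave}.\tag{5.1}$$

For concave $f$, this is Cauchy's perimeter formula for the region between the graph and the segment $AB$. In general, the least concave majorant of $f$ is no longer than $f$ and has the same $h_f$ in upward directions.

Let $o=(b/2,-r/2)$.

**Lemma 5.1** *There are $\rho,\kappa_0>0$, depending only on $b$ and $r$, such that every field in $\bar B(o,2\rho)$ is $\kappa$-regular for all $\kappa\le\kappa_0$. Its path $f_N$ is the upper boundary of the convex hull of $A$, $B$ and the closed discs, and $T(N)\ge\kappa_0$.*

**Proof.** For small $\rho$, this upper boundary has uniformly bounded slope. Its height is at least $r/4$, so its turning is bounded below. By (5.1), it is shortest among paths passing above all the discs.

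Let $V_+(t)$ and $V_-(t)$ be the shortest lengths above and below $B(o,t)$. They are continuous near $r$, and $V_-(r)>V_+(r)$. The upper boundary has length at most $V_+(r+2\rho)$. A path with $d(f,N)\ge r-\kappa$ that passes below some centre has length at least $V_-(r-\kappa-2\rho)$. For small $\rho$ and $\kappa$, this proves optimality and (R3). Condition (R2) is vacuous. $\square$

For these fields, the upward normals of $f_N$ fill an arc $\Omega$ of measure $T(N)$. In its interior neither $A$ nor $B$ is a support point, so

$$h_{f_N}(u)=r+\max_\ell u\cdot\xi_\ell .\tag{5.2}$$

**Lemma 5.2** *Let $m\ge1$ and $M\to\infty$ be integer sequences for which $\log M/\log(mM)$ converges, and fix $\delta\in(0,1)$. For independent standard normal variables $Z_i$, put*

$$R=\frac1m\sum_{i=1}^me^{\tau Z_i-\tau^2/2}.$$

*(a) Let $\tau_1=\sqrt{2\log(mM)}+\sqrt{2\log M}$. One can choose $\tau$, eventually in $[(1-\delta)\tau_1,\tau_1]$, so that $M\,\mathbb E\min(1,R)\to\infty$.*

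*(b) Let $\tau_2=\sqrt{2\log m}+\sqrt{2\log M}$. One can choose $\tau$, eventually in $[(1-\delta)\tau_2,\tau_2]$, so that $MR\to\infty$ in probability.*

**Proof.** Suppose first that the limit is zero. Then $\tau_1\sim\tau_2\sim\sqrt{2\log m}$. Take $\tau=(1-\delta/2)\sqrt{2\log m}$, and choose $q\in(1,2]$ with $q(1-\delta/2)^2<1$. For independent centred variables, $\mathbb E|\sum W_i|^q\le2\sum\mathbb E|W_i|^q$ by [3]. Thus

$$\mathbb E|R-1|^q\le4m^{1-q}e^{q(q-1)\tau^2/2}\to0,$$

and both assertions follow.

Suppose now that the limit is positive, so that $\log m=O(\log M)$. Put $y=(1-\delta)\sqrt{2\log M}$.

For (a), take $z=\sqrt{2\log m+y^2}$ and $\tau=z+y$. Then $\tau z-\tau^2/2=\log m$, so $R\ge1$ whenever $\max_iZ_i\ge z$. The lower bound for the Gaussian tail gives

$$M\,\mathbb P(R\ge1)\ge cM^{1-(1-\delta)^2}/z\to\infty .$$

For (b), take $\tau=\sqrt{2\log m}+y$. The variables $\max_{i\le m}Z_i-\sqrt{2\log m}$ are tight over $m\ge1$. Keeping only the largest term of $R$ gives

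$$\log R\ge-y^2/2-O_{\mathbb P}(\tau)=-(1-\delta)^2\log M-o_{\mathbb P}(\log M).\qquad\square$$

**Theorem 5.1** *Let $\Sigma_\ell=\sigma^2I$, $\kappa\le\kappa_0$, $L\to\infty$ and $\log L=o(n)$. For every sequence of planners $f_n$ and every $\delta\in(0,1)$,*

$$\inf_N\mathbb P_N\big(f_n\text{ is safe and }D_N(f_n)\le(1-\delta)a_n\big)\to0,\tag{5.3}$$

$$\inf_N\mathbb P_N\big(f_n\text{ is safe and }Q(f_n)-Q(f_N)\le(1-\delta)T(N)\beta_n\big)\to0 .\tag{5.4}$$

*Both infima are over $N\in\mathcal N_\kappa(L)$ with $T(N)\ge\kappa_0$.*

**Proof.** We construct priors under which the average probabilities tend to zero. Use $i=1$ for (5.3) and $i=2$ for (5.4), and put

$$M=\big\lfloor\min(M_i,\sqrt{\rho/a_n})\big\rfloor,\qquad m=\lfloor L/M\rfloor .$$

Then $M\to\infty$ and $cM_i\lambda^{-1/4}\le M\le M_i$. Thus $\log M=\log M_i+O(\log\lambda)$. It follows that $\sigma\tau_i/\sqrt n$ is asymptotic to $a_n$ when $i=1$ and to $\beta_n$ when $i=2$.

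It suffices to work along subsequences on which Lemma 5.2 applies. Take $\tau$ from that lemma and set $t=\sigma\tau/\sqrt n\le a_n$. Since $\delta$ is arbitrary, it is enough to prove (5.3) and (5.4) with $t$ in place of $a_n$ and $\beta_n$.

*The prior.* Let $u_j=(\cos(2\pi j/M),\sin(2\pi j/M))$ and $o_j=o+\rho u_j$, with $j$ taken modulo $M$. Place a group of $m$ centres at each $o_j$, and the remaining centres at $o$. Draw independent Bernoulli variables $\zeta_j$ with parameter $p$. If $\zeta_j=1$, move one uniformly chosen member of group $j$ to $o_j+tu_j$.

For large $n$, Lemma 5.1 applies to all these fields. Also, $tM^2\le\rho$ and $\cos(\pi/M)-\cos(2\pi/M)\ge6/M^2$, so

$$(\rho+t)\cos(2\pi/M)\le\rho\cos(\pi/M).\tag{5.5}$$

Given the data, the $\zeta_j$ are independent with odds $pR_j/(1-p)$, where $R_j$ is the likelihood ratio of group $j$. When $\zeta_j=0$, $R_j$ has the law of $R$ in Lemma 5.2. When $\zeta_j=1$, it is stochastically larger.

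*Cross-track error.* Take $p=1/2$. Let $\mathcal J$ consist of the indices for which $u_j$ is within a small fixed angle of $(0,1)$. Then $|\mathcal J|\ge cM$, and $r+u_j\cdot o_j>\max(0,u_j\cdot B)$ for $j\in\mathcal J$. Write $(x_j,y_j)=o_j+(r+t)u_j$, and estimate $\zeta_j$ by the indicator of $f_n(x_j)\ge y_j$.

Suppose that $f_n$ is safe and $D_N(f_n)\le(1-\delta)t$. It then passes above all the discs. If $\zeta_j=1$, the point $(x_j,y_j)$ lies on the boundary of a disc, so the estimate is correct.

If $\zeta_j=0$, then (5.5) shows that $f_N$ passes through $o_j+ru_j$ with normal $u_j$. By the expansion (2.2),

$$\frac{y_j-f_N(x_j)}{\sqrt{1+f_N'(x_j)^2}}=t+O(t^2)>(1-\delta)t,$$

so the estimate is again correct.

The event in question therefore allows exact recovery of $(\zeta_j)_{j\in\mathcal J}$. The best possible probability of exact recovery is

$$\big(1-\tfrac12\mathbb E\min(1,R)\big)^{|\mathcal J|},$$

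which tends to zero by Lemma 5.2(a). This proves (5.3).

*Length.* Fix $p\in(0,1/2)$ with $16\pi p\le\delta\kappa_0/2$, and put

$$J=\{j:\ d(f_n,o_j+tu_j)<r\}.$$

Safety requires $\zeta_j=0$ for all $j\in J$. Given the data and the planner's randomization, the probability of safety is thus at most $\prod_{j\in J}(1+pR_j)^{-1}$.

By Lemma 5.2(b) and Markov's inequality, there is a sequence $\omega_n\to\infty$, with $\omega_n\le M$, such that with probability tending to one at most $pM$ indices have $R_j<\omega_n/M$. On that event, $|J|\ge2pM$ makes the product at most $(1+p\omega_n/M)^{-pM}\to0$. Also, $\sum_j\zeta_j\le2pM$ with probability tending to one.

Call $j$ *good* if $j\notin J$ and $\zeta_{j-1}=\zeta_j=\zeta_{j+1}=0$. We have shown that, outside an event of vanishing probability, a safe path leaves at most $8pM$ indices that are not good.

Consider such a path. We may assume that its excess length is at most $\kappa$. By (R3) it passes above all the discs, so $h_{f_n}\ge h_{f_N}$ in upward directions. For good $j$ it also passes above $B(o_j+tu_j,r)$, since it avoids this disc and the disc contains $o_j$.

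Let $u$ lie in the interior of $\Omega$, within angle $\pi/M$ of a good $u_j$. By (5.2) and (5.5), $h_{f_N}(u)=r+u\cdot o_j$. Hence $h_{f_n}(u)-h_{f_N}(u)\ge t\cos(\pi/M)$. Formula (5.1) yields

$$Q(f_n)-Q(f_N)\ge t\cos(\pi/M)\,(T(N)-16\pi p)>(1-\delta)T(N)\,t$$

for large $n$. This proves (5.4). $\square$

Finally, a common level cannot in general attain the length threshold.

**Corollary 5.1** *Under the assumptions of Theorem 5.1, let $\hat f_n$ use a deterministic common $\gamma_n$ with $\log(1/\gamma_n)=o(n)$. Suppose that its probability of being safe stays bounded away from zero, uniformly on $\mathcal N_\kappa(L)$. For the field with all centres at $o$, and every $\delta>0$,*

$$\mathbb P\big(Q(\hat f_n)-Q(f_N)\ge(1-\delta)T(N)a_n\big)\to1 .$$

*When $L\le n^{1/4}$ we have $a_n=\sqrt2\,\beta_n$, so a common level loses a factor of at least $\sqrt2$.*

**Proof.** Put $\mu_n=\sigma\sqrt{2\log(1/\gamma_n)/n}$ and $\mu_n'=\sigma\sqrt{2\lambda/n}$. By Theorem 3.1, $D_N(\hat f_n)\le(1+o(1))(\mu_n+\mu_n')$ with probability tending to one, uniformly in $N$. Hence (5.3) forces $\mu_n+\mu_n'\ge(1-o(1))a_n$.

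For the stated field, with probability tending to one, $\hat f_n$ passes above every disc $B(\bar X_\ell,r+\mu_n)$, by Lemma 2.4. For each unit vector $u$, the ratio $\max_\ell u\cdot(\bar X_\ell-o)/\mu_n'$ tends to one in probability. By (3.2), this ratio is $2$-Lipschitz in $u$ with probability tending to one, so the convergence is uniform in $u$. Now apply (5.1) and (5.2). $\square$

## 6 Conclusion

On regular fields, the penalized spline method estimates the true shortest path at an explicit rate. With levels chosen by depth, it attains the minimax constants for both position and length as the number of obstacles grows. The quantity $n^{1/4}$ has a geometric meaning: up to logarithmic factors, it is the number of separate places at which the boundary of a union of discs can be displaced by $n^{-1/2}$.

Three limits of these results should be noted.

1. *Worst-case fields.* The lower bounds are minimax statements. Particular fields may allow smaller errors.
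2. *Computation.* The upper bounds concern global minimizers of (2.4). They do not guarantee that a local search finds one.
3. *The observation model.* We assumed complete vision, independent Gaussian readings and known covariances. The exact constants for partial vision, dependent readings or moving obstacles are not determined here.
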